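# Universal dynamics on unions of paths in weakly inhibited excitatory–inhibitory threshold–linear networks

Claude

*Autonomous unpublished manuscript*

Fixed points are the usual guide to the attractors of a threshold-linear network. For excitatory-inhibitory threshold-linear networks (E-I TLNs) on a directed path, Zang and Curto proved that weak inhibition leaves a single fixed point, and they observed only steady states and synchronized oscillations around it. In this paper, we determine how far this simple picture extends to disjoint unions of paths, which still have a single fixed point. Fix an excitation weight $a>0$, an inhibition weight $0<c<1$, any inhibitory timescale, and any positive constant input. If $a+c\le1$, every trajectory converges. If $a+c>1$, unions of paths are universal: their return maps approximate in $C^1$, up to strongly contracting directions, the time-one map of any smooth flow on a compact trapping region. Only the number of paths of each length is adjusted. In particular, arbitrarily many chaotic attractors can coexist, each with arbitrarily many positive Lyapunov exponents. The networks are large, and the chaos is a small, slow modulation of an oscillation. We also show that, for $c<1<a+c$, fast inhibition fails to stabilize a sufficiently long single path.

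**Contents.** 1 Introduction · 2 Preliminaries · 3 Results · 4 Discussion · References · 5 Appendix

## 1 Introduction

A basic goal in the study of neural circuits is to predict activity from connectivity. Graph-based threshold-linear networks suit this goal because their fixed points can often be read from a directed graph. Sometimes the graph also controls the global dynamics. For example, Lienkaemper proved that every trajectory of a combinatorial threshold-linear network (CTLN) on an acyclic graph approaches a fixed point [3].

E-I TLNs replace the implicit inhibition of a CTLN with one inhibitory node [2]. Zang and Curto [1] studied them beyond the CTLN parameter range and classified their fixed points on paths and cycles. Disjoint unions of paths are the building blocks of that classification. On a path, their simulations show chaos under strong inhibition, where there are $2^n-1$ fixed points. Under weak inhibition there is one fixed point, and they report a steady state for fast inhibition and synchronized oscillations for slow inhibition [1, Table 1].

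Here we show that, for unions of paths with weak inhibition, simple dynamics are guaranteed exactly up to the line $a+c=1$. On and below this line, the fixed point is globally attracting. At every parameter choice above it, unions of paths approximate arbitrary smooth dynamics (Theorem 1) and support any number of chaotic attractors (Corollary 2). Thus, chaos in an E-I TLN requires no directed cycle in the graph, no second fixed point, and neither strong nor slow inhibition. The same line decides whether long single paths are stable (Theorem 3).

The closest earlier results are the universality theorems for recurrent networks of Funahashi and Nakamura [4] and Vakulenko [5, 6]. They store the target dynamics in a freely chosen real weight matrix. Here all weights are fixed in advance, and the paths communicate only through one scalar signal. We use their low-rank construction for an auxiliary network, and then encode that network in the distribution of path lengths. The encoding treats time slots as virtual nodes, an idea from delay-based reservoir computing [7], and uses the $3/2$ power law for grazing [8].

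Section 2 gives the model and definitions, and Section 3 presents the results. Section 4 discusses their scope. The construction behind Theorem 1 is carried out in the Appendix. No proof relies on simulation.

## 2 Preliminaries

**E-I TLN dynamics.** Given a directed graph $G$ on $n$ vertices and parameters $a,c,\theta,\tau_I>0$, the network of [1, 2] is

$$
\dot x_i=-x_i+[y_i]_+,\qquad y_i=cx_i+a\sum_{j\to i}x_j-x_I+\theta,\qquad \tau_I\dot x_I=-x_I+c\sum_{j=1}^n x_j. \tag{1}
$$

We work in the forward-invariant nonnegative orthant, where the threshold on the inhibitory node can be omitted. Throughout, we assume *weak inhibition*, $0<c<1$, and write

$$
\ell=1-c,\qquad h=\theta-x_I,\qquad \mu=\lambda+\ell,
$$

where $\lambda$ is a spectral variable. Note that $a+c>1$ means $\ell<a$.

**Unions of paths.** A *union of paths* is a finite disjoint union of directed paths, with isolated vertices allowed. The $k$th vertex of a path has *depth* $k$, and vertices of depth $1$ are *sources*.

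Such a network has exactly one fixed point, and it has full support. Indeed, a fixed point satisfies $\ell x_i=[a\sum_{j\to i}x_j+h]_+$. By induction on depth, each $x_i$ is a fixed positive multiple of $[h]_+$. The remaining equation $h+c\sum_i x_i=\theta$ then has a unique solution, which is positive.

**Realizing a flow.** A *target* is a smooth vector field $F$ on $\mathbb R^d$ that points strictly inward along the boundary of a smooth compact domain $B$, possibly disconnected. We write $\Phi:B\to\operatorname{int}B$ for its time-one map.

**Definition 2.1 ($\eta$-realization).** Let $0<\eta<1$. A $C^1$ map $\Psi$ in a finite-dimensional affine space *$\eta$-realizes* $\Phi$ if there are affine coordinates $(\xi,z)\in\mathbb R^d\times\mathcal Z$, a norm on $\mathcal Z$, and a compact convex body $Q\subset\mathcal Z$ such that $\Psi$ maps $B\times Q$ into its interior and, on $B\times Q$,

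$$
|\Psi_\xi(\xi,z)-\Phi(\xi)|<\eta,\qquad
\left\|D\Psi(\xi,z)-\begin{pmatrix}D\Phi(\xi)&0\\0&0\end{pmatrix}\right\|<\eta .
$$

Here $\Psi_\xi$ is the $\xi$-component, and products carry the maximum norm. An E-I TLN *$\eta$-realizes* $\Phi$ if this holds for a return map (not necessarily the first) to a transverse hyperplane, with $B\times Q$ in the positive orthant and all return times within a factor $2$ of one another.

For maps, this property persists under $C^1$-small perturbations.

## 3 Results

### 3.1 E-I TLNs on unions of paths

**Theorem 1 (Convergence or universality).** *Fix $a>0$, $0<c<1$, $\theta>0$ and $\tau_I>0$.*

*(i) If $a+c\le1$, then on every union of paths, every trajectory converges exponentially to the unique fixed point.*

*(ii) If $a+c>1$, then for every target and every $\eta\in(0,1)$, there is a union of paths whose E-I TLN $\eta$-realizes $\Phi$.*

*Proof of (i).* We use a kinetic-energy Lyapunov function, in the spirit of Seung et al. [9]. Put $\nu=[-y]_+$, so that $\dot x=-x+y+\nu$, and set

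$$
\mathcal V=\tfrac12|\dot x|^2+x\cdot\nu+\frac{\tau_I}{2c}\dot h^2 .
$$

All three terms are nonnegative. Since $\dot x+x=[y]_+$, we have $(\dot x+x)\cdot\nu=0$ and, almost everywhere, $(\dot x+x)\cdot\dot\nu=0$. Let $A$ be the adjacency matrix. Differentiating (1) gives

$$
\ddot x=(aA-\ell I)\dot x+\dot h\mathbf 1+\dot\nu,\qquad \tau_I\ddot h=-\dot h-c\,\mathbf 1\cdot\dot x .
$$

Hence, almost everywhere,

$$
\dot{\mathcal V}=\dot x^{\mathsf T}(aA-\ell I)\dot x-x\cdot\nu-\dot h^2/c .
$$

If the longest path has $L$ vertices, the largest eigenvalue of $(A+A^{\mathsf T})/2$ is $\cos\frac{\pi}{L+1}<1$. Since $a\le\ell$, the quadratic form is negative definite. Thus $\mathcal V$ decays exponentially, and so do $\dot x$ and $\dot h$. The trajectory therefore converges exponentially, necessarily to the fixed point. ∎

Part (ii) is proved in the Appendix, and the idea is as follows. We choose the path lengths so that the network has a nearly sinusoidal oscillation in which the input to the sources just reaches zero. A dip of depth $U$ below zero then gives the network a kick proportional to $U^{3/2}$. Other weakly damped modes remember this kick and change the depths of later dips. Consequently, $m$ consecutive dips behave like a recurrent network of $m$ neurons on a ring. Its weights are determined by the residues of a transfer function, and when $a+c>1$ the path lengths can prescribe these residues.

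### 3.2 Coexisting chaotic attractors

We say that a trajectory has *at least $k$ positive Lyapunov exponents* if the derivative of the flow expands some $k$-dimensional subspace at a positive exponential rate.

**Corollary 2 (Chaos with a unique fixed point).** *Fix $0<c<1<a+c$ and $\theta,\tau_I>0$. For every $k\ge1$, some union of paths has $k$ disjoint compact forward-invariant sets with nonempty interior, in which every trajectory has at least $k$ positive Lyapunov exponents. Each set contains an attractor, and none contains a stable periodic orbit.*

*Proof.* Take the suspension flow of a product of $k$ hyperbolic automorphisms of the $2$-torus. Embed it in some $\mathbb R^d$ and extend it to a thin tubular neighborhood with contracting normal directions. Let $B_1,\dots,B_k$ be disjoint translates of this neighborhood. On $B_j$, let $F$ be this vector field multiplied by a large constant.

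On each $B_j$, the derivative $D\Phi$ maps a continuous field $\mathcal C$ of closed cones around $k$-dimensional subspaces strictly into itself. Choosing the constants in turn, we make it stretch these cones by at least $E_j+1$, where $E_j\ge2$ and

$$
E_j>\Big(1+\sup_{B_i}\|D\Phi\|\Big)^2\qquad\text{for all }i<j .
$$

Apply Theorem 1(ii) with $B=\bigcup_j B_j$ and small $\eta$. The return map sends each $B_j\times Q$ into its interior, so this set traps an attractor. It also preserves the cones $\{(v,z):v\in\mathcal C,\ |z|\le|v|\}$ and stretches them by at least $E_j$. By transversality, every trajectory from $B_j\times Q$ has at least $k$ positive exponents.

Let the return times lie in $[T_0,2T_0]$. The largest exponent of a trajectory from $B_j\times Q$ is at least $(\log E_j)/(2T_0)$. For $i<j$, that of a trajectory from $B_i\times Q$ is at most $\log(1+\sup_{B_i}\|D\Phi\|)/T_0$, which is smaller. Hence the forward orbits of the sets $B_j\times Q$ are disjoint, and they are the required sets. ∎

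### 3.3 Effect of $\tau_I$ on a single path

The line $a+c=1$ is already visible on one path.

**Theorem 3 (Stability of the $n$-path).** *Let $0<c<1<a+c$.*

*(i) For every $\bar\tau>0$, there is an $n_0$ such that the fixed point of the $n$-path is unstable for all $n\ge n_0$ and all $\tau_I\in(0,\bar\tau]$.*

*(ii) For each fixed $n$, it is stable for all sufficiently large $\tau_I$.*

*Proof.* The eigenvalues at the fixed point are the roots of

$$
\mu^n(1+\tau_I\lambda)+c\sum_{j=0}^{n-1}(n-j)a^j\mu^{n-1-j}. \tag{2}
$$

*Case (i).* With $z=a/\mu\ne1$, summing the series turns the eigenvalue equation into

$$
z^{n+1}=f_n(z):=n(z-1)+z-(1-z)^2\mu(1+\tau_I\lambda)/c .
$$

Since $a>\ell$, there is a point $z_0\neq1$ of the unit circle at which $\operatorname{Re}\lambda>0$. Take a small closed disc about $z_0$ that avoids $0$ and $1$ and on which $\operatorname{Re}\lambda>0$. On this disc, $f_n/n\to z-1$ uniformly in $z$ and in $\tau_I\le\bar\tau$. So $f_n$ has a continuous logarithm of size $O(\log n)$.

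Let $w_n$ be an $(n+1)$st root of unity nearest to $z_0$. For large $n$, the map $z\mapsto w_n\exp\big(\log f_n(z)/(n+1)\big)$ sends the disc into itself. By Brouwer's theorem it has a fixed point, which gives an unstable eigenvalue.

*Case (ii).* As $\tau_I\to\infty$, the roots of (2) tend to those of $\lambda\mu^n$. The single root near $0$ is real. It is negative because (2) is positive on $[0,\infty)$. ∎

Short paths can also be unstable. For $n=3$, $a=7$, $c=\frac12$ and $\tau_I=0$, the polynomial (2) is $\lambda^3+3\lambda^2+\frac{37}4\lambda+\frac{57}2$. Since $3\cdot\frac{37}4<\frac{57}2$, it has two roots in the right half-plane, and these persist for all small $\tau_I>0$. Thus the statement in [1, Section 3.5] that fast inhibition always stabilizes the fixed point of a path does not hold throughout the weak inhibition regime.

**Table 1: Weak inhibition, for any fixed $\tau_I>0$**

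| | $a+c\le1$ | $a+c>1$ |
|---|---|---|
| fixed points of a union of paths | one | one |
| sufficiently long single path | global convergence | unstable fixed point |
| unions of paths | global convergence | universal |

## 4 Discussion

In this paper, we have found the exact part of the weak inhibition regime in which the fixed point determines the long-term dynamics of every union of paths. For $a+c\le1$, the uniqueness statement of [1] improves to global convergence. For $a+c>1$, the fixed point structure is unchanged, but it places no bound on the number of attractors or on their number of expanding directions.

The construction has limitations. We give no bound on the size of the graph, and the trapping regions and the exponents per unit time may be very small. The attractors are modulations of one global oscillation, so they are not the sequential chaotic oscillations of [1]. We also leave open whether a single path can be chaotic under weak inhibition.

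## 5 Appendix

This Appendix proves Theorem 1(ii). After two general lemmas, we show that an auxiliary ring network is universal. We then choose path lengths that encode its weights, and show that the resulting E-I TLN follows it. Throughout, $\ell<a$, and the target and $\eta$ are fixed.

### 5.1 Lemmas on smoothness and contracting directions

**Lemma 5.1 (Smoothness).** *On a union of paths, the flow is $C^1$ near any trajectory segment along which $y_j>0$ for all non-sources $j$. Its derivative solves the variational equation.*

*Proof.* Suppose a source $i$ has $y_i=0$ on a set of times of positive measure. Pass to a subset of positive measure on which the trajectory lies in one chamber, so that the vector field agrees with one affine field. A $C^1$ function of time has zero derivative at almost every point of its zero set. By induction, $y_i$ and all its Lie derivatives along the affine field vanish at some point.

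The solution of the affine system through that point has $y_i\equiv0$. Along it, $\dot x_i=-x_i$, so $h=-cx_i\to0$. Since $c<1$, induction on depth gives $x_j\to0$ for every $j$. But then $h\to\theta$, a contradiction.

Hence this segment, and every nearby one, spends zero time on the thresholds. The difference of two solutions satisfies a linear equation with bounded coefficients. As the solutions approach a given one, these coefficients converge almost everywhere to those of its variational equation. Dominated convergence and Gronwall's inequality give differentiability and continuity of the derivative. ∎

**Lemma 5.2 (Adding contracting directions).** *Suppose $\Psi$ $\eta$-realizes $\Phi$ on $M=B\times Q$. Let $\tilde\Psi=(\tilde\Psi_1,\tilde\Psi_2)$ be a $C^1$ map in variables $(e,z')$, where $e\in M$. Then $\tilde\Psi$ $\eta$-realizes $\Phi$ on $M\times Q'$ in either of the following cases.*

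*(a) On $M\times\{0\}$, we have $\tilde\Psi=(\Psi,0)$ and $\|\partial_{z'}\tilde\Psi_2\|<\eta$, and $Q'$ is a sufficiently small ball about $0$.*

*(b) $Q'$ is a compact convex body, and on $M\times Q'$ we have $\tilde\Psi_1=\Psi(e)$, $\tilde\Psi_2\in\operatorname{int}Q'$ and $\|\partial_{z'}\tilde\Psi_2\|<\eta$.*

*Proof.* In (a), multiply the norm of $z'$ by a large constant, which makes $\partial_{z'}\tilde\Psi_1$ as small as we wish. Then shrink $Q'$, which makes $\partial_e\tilde\Psi_2$ small and gives $|\tilde\Psi_2|\le\eta|z'|$. In (b), multiply the norm of $z'$ by a small constant, which makes $\partial_e\tilde\Psi_2$ small. ∎

### 5.2 A universal ring network

For odd $m$, put

$$
t_k=2\pi k/m,\qquad J=\{1,\dots,\tfrac{m-1}2\}\cup\{2m\},\qquad J^+=J\cup\{m\},\qquad \phi(u)=[u]_+^{3/2}.
$$

Given complex numbers $\rho_j$ for $j\in J^+$, the *ring network* has variables $\beta\in\mathbb R$ and $V_j\in\mathbb C$ for $j\in J$. Its equations are

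$$
\begin{gathered}
\dot\beta=1+\operatorname{Re}\rho_m\sum_{k\in\mathbb Z_m}\phi(u_k),\qquad
\dot V_j=-V_j+\rho_j\sum_{k\in\mathbb Z_m}e^{-\mathrm ijt_k}\phi(u_k),\\
u_k=\beta+\operatorname{Re}\sum_{j\in J}V_je^{\mathrm ijt_k}.
\end{gathered}\tag{3}
$$

**Lemma 5.3 (Universality of the ring).** *There are an odd $m$, a set $S\subset\mathbb Z_m$, nonzero numbers $\rho_j$, and $T>0$ such that the time-$T$ map of (3) $\eta$-realizes $\Phi$. Moreover, trajectories from $B\times Q$ satisfy, during $[0,T]$,*

$$
\tfrac14<u_k<2\quad(k\in S),\qquad u_k<-1\quad(k\notin S). \tag{4}
$$

*These conclusions persist under small changes of the $\rho_j$.*

*Proof.* We build a sequence of systems whose time-$T$ maps all $\eta$-realize $\Phi$.

*Step 1: doubling.* Let $\tilde F=\mathrm{id}+F/T$. For $\Xi=(\xi,\xi')$, consider

$$
\dot\xi=-\xi+\tilde F(\xi'),\qquad \dot\xi'=-\xi'+\tilde F(\xi).
$$

The diagonal is invariant, and the time-$T$ map on it is $\Phi$. The normal variational equation is $\dot e=-(2I+DF/T)e$. Fix $T$ so large that this contracts by a factor smaller than $\eta$ in time $T$, and that $e^{-T}<\eta$. Lemma 5.2(a) applies.

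*Step 2: approximation.* Fix a closed ball containing a neighborhood of $B$. Consider the span of the functions $\phi(1+\alpha\xi)$, where $\alpha$ is a linear functional with $|\alpha\xi|\le\frac12$ on the ball. As in [10], its $C^1$ closure contains all derivatives in $\alpha$ at $\alpha=0$. No derivative of $\phi$ vanishes at $1$, so the closure contains all polynomials, and hence the components of $\tilde F$. We may therefore replace the system by

$$
\dot\Xi=-\Xi+\sum_{k=1}^r b_k\,\phi(1+\alpha_k\Xi),\qquad |\alpha_k\Xi|\le\tfrac12 .
$$

Here $\alpha_kb_k=0$, because $\alpha_k$ reads one half of $\Xi$ and $b_k$ lies in the other.

*Step 3: the common bias.* Replace the constant $1$ by a variable $\beta$ with $\dot\beta=1-\phi(\beta)$, and apply Lemma 5.2(a) at $\beta=1$. Next add terms with $b_k=0$. First add some with small $\alpha_k$, to make $\Xi\mapsto(\alpha_k\Xi)_k$ injective. Then add so many with $\alpha_k=0$ that $\frac1r\sum_k\phi(\beta+\alpha_k\Xi)$ is $C^1$-close to $\phi(\beta)$. We may then use

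$$
\dot\beta=1-\frac1r\sum_{k=1}^r\phi(\beta+\alpha_k\Xi),
$$

with $|\beta-1|<\frac14$ along all relevant trajectories.

*Step 4: neurons.* Replace each $\alpha_k\Xi$ by a variable $v_k$, where

$$
\dot v_i=-v_i+\sum_{k=1}^r(\alpha_ib_k)\,\phi(\beta+v_k).
$$

The subspace $v_k=\alpha_k\Xi$ is invariant and carries the previous system. The quotient decays at rate $1$, so Lemma 5.2(a) applies.

*Step 5: placing the neurons on a ring.* Relabel the neurons by $S=\{4,4^2,\dots,4^r\}\subset\mathbb Z_m$, where $m=4^{r+1}+1$. By base-$4$ expansion, a sum of three elements of $S$ determines its summands. In particular, the nonzero differences of $S$ are distinct. Since $\alpha_kb_k=0$, we can define a kernel on $\mathbb Z_m$ by $K_{i-k}=\alpha_ib_k$ for $i,k\in S$, and $K=-M_0$ outside $S-S$. Consider

$$
\dot\beta=1-\frac1r\sum_{k\in\mathbb Z_m}\phi(\beta+v_k),\qquad
\dot v_i=-v_i+\sum_{k\in\mathbb Z_m}K_{i-k}\,\phi(\beta+v_k).
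$$

For each $i\notin S$, some $k\in S$ has $i-k\notin S-S$. Indeed, take $k_1\in S$ and suppose $i-k_1=k_2-k_3$. Then $k_3\notin\{k_1,k_2\}$. A relation $i-k_3=k_4-k_5$ would give $k_1+k_2+k_5=2k_3+k_4$, which is impossible.

Since $\phi(\beta+v_k)>\frac18$ on $S$, taking $M_0$ large puts the input from $S$ to every $i\notin S$ in some interval $(-M_0',-3)$. The box $v_i\in[-M_0',-3]$, $i\notin S$, is then forward invariant, and these neurons stay silent. Lemma 5.2(b) applies, and (4) holds with $u_k=\beta+v_k$.

*Step 6: Fourier coordinates.* Write $K_k=\operatorname{Re}\sum_{j\in J}\rho_je^{\mathrm ijt_k}$ with $\rho_{2m}$ real, and put $\rho_m=-1/r$. With $v_k=\operatorname{Re}\sum_{j\in J}V_je^{\mathrm ijt_k}$, system (3) is the system of Step 5 together with one decoupled variable, $\operatorname{Im}V_{2m}$, which decays at rate $1$. Apply Lemma 5.2(a) once more. The conclusions are open in the $\rho_j$, so we may make all of them nonzero. ∎

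### 5.3 Choosing the path lengths

Consider a union of paths with $n$ vertices, $ng_k$ copies of the $k$-path, and longest path $L$. Define

$$
P_j=\sum_{k>j}(k-j)g_k,\qquad H(\lambda)=\sum_{j=0}^{L-1}P_j\,a^j\mu^{-j-1}. \tag{5}
$$

Then $P_j$ is the fraction of vertices of depth greater than $j$, so $P_0=1$. Conversely, $g_k=P_{k-1}-2P_k+P_{k+1}$.

We call $H$ *admissible* if it has the form (5) with $P_0=1$ and real $g_1,\dots,g_L>0$. This is an open condition on the monic real polynomial $\mu^LH$ of degree $L-1$, and it implies that $\mu=0$ is not a root.

**Lemma 5.4 (Prescribing zeros and residues).** *Given nonzero $\rho_j$ for $j\in J^+$ and $\eta'>0$, there are an admissible $H$, a frequency $\omega\in(0,\eta')$, and $C_0>0$ with the following properties.*

*(i) The zeros of $H$ are simple and differ from $-1$. They consist of $\pm\mathrm ij\omega$ for $j\in J^+$, and of points in the open left half-plane.*

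*(ii) $|aP_1-\ell|<\eta'$.*

*(iii) At $\lambda=\mathrm ij\omega$, we have $\dfrac{2(\lambda+1)}{a\omega\mu H'(\lambda)}=C_0\rho_j'$, where $|\rho_j'-\rho_j|<\eta'$.*

*Proof.* Choose $e_j$ with $\operatorname{Re}e_j>0$ and $e_j^3=\mathrm ij/\rho_j$, and put $e_{-j}=\bar e_j$. For large $\Omega$, define the real rational function

$$
R(\lambda)=\frac1{\lambda+1}\prod_{j\in\pm J^+}\frac{(\lambda-\mathrm ij\Omega)(\lambda-\mathrm ij\Omega+e_j)^3}{(\lambda-\mathrm ij\Omega+3)^4}.
$$

Its only zeros in the closed right half-plane are the simple zeros $\mathrm ij\Omega$, and

$$
1/R'(\mathrm ij\Omega)=81\,\Omega\,\big(\rho_j+O(1/\Omega)\big)\qquad(j\in J^+).
$$

Its residue at $-1$ is $1+O(1/\Omega)$. On the unit circle about any other pole $w=\mathrm ij\Omega-3$, we have $R=O(1/\Omega)$. By Cauchy's estimate, the partial fraction coefficients at these poles are $O(1/\Omega)$.

For small $s>0$, put $H_\infty(\lambda)=s^{-1}R(\lambda/s)$ and $\omega=s\Omega$. Expand $H_\infty=\sum_{j\ge0}P_ja^j\mu^{-j-1}$, so that $P_0=1$. A partial fraction $s^{k-1}(\lambda-sw)^{-k}$ contributes

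$$
\binom j{k-1}s^{k-1}(\ell+sw)^{j-k+1}
$$

to $a^jP_j$. If $\operatorname{Re}w=-3$ and $s$ is small in terms of $\Omega$, then $|\ell+sw|\le\ell-2s$. By the binomial theorem, the contribution then has modulus at most $(\ell-s)^j$. Therefore, uniformly in $j$ and in small $s$,

$$
P_j=\varrho^{\,j}\big(1+O(1/\Omega)\big),\qquad \varrho=\frac{\ell-s}a<\frac\ell a<1 .
$$

The last inequality is the hypothesis $a+c>1$. For large $\Omega$, it gives

$$
g_k:=P_{k-1}-2P_k+P_{k+1}=\varrho^{\,k-1}\big((1-\varrho)^2+O(1/\Omega)\big)>0\qquad\text{for all }k\ge1.
$$

Taking $\Omega$ large and then $s$ small, we obtain $\omega<\eta'$, (ii) and (iii) for $H_\infty$. For (iii), note that $(\lambda+1)/\mu\to1/\ell$ as $\omega\to0$.

Now discard the $g_k$ with $k>L$. As $L\to\infty$, the resulting coefficients in (5) increase to $P_j$. Hence $\mu H\to\mu H_\infty$ uniformly on $|\mu|\ge\ell-s/2$. This set is a neighborhood of the closed right half-plane in the Riemann sphere.

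By Lagrange interpolation in $1/\mu$, a real $o(1)$ change of the first $2|J^+|$ coefficients restores the zeros $\pm\mathrm ij\omega$ exactly. It changes only a fixed number of the $g_k$, so they all stay positive. Renormalize to $P_0=1$. By Hurwitz's theorem, for large $L$ these zeros are simple and are the only ones in the closed right half-plane, and (ii) and (iii) persist. Finally, since admissibility is open, we can move the remaining zeros slightly to make them simple and different from $-1$. ∎

### 5.4 The network near grazing

**The graph.** Take $m,S,\rho_j,T$ from Lemma 5.3. Put $\bar p=1-\ell/(2a)$, and let $C_*$ be the constant of Lemma 5.5 below, which depends only on $\bar p$. Apply Lemma 5.4 with $\eta'$ so small that the $\rho_j'$ still satisfy Lemma 5.3 and

$$
p:=1-P_1<\bar p,\qquad |aP_1-\ell|<\frac1{4\tau_I},\qquad C_*\,e^{-\pi/(6m\omega\tau_I)}<\frac14. \tag{6}
$$

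Rename $\rho_j'$ as $\rho_j$. All these data are now fixed, and $O(\cdot)$ and $o(\cdot)$ refer to a new parameter $\varepsilon\to0$. Set

$$
\kappa=\frac{4\sqrt2}{3(1-p)},\qquad \delta=\frac{C_0\kappa}{m}\,\varepsilon .
$$

Move the imaginary zeros of $H$, together with their conjugates, to

$$
\omega\Big(\mathrm ij-\frac\delta{2\pi}\Big)\quad(j\in J),\qquad \omega\Big(\mathrm im+\frac{\varepsilon^2\delta}{2\pi}\Big). \tag{7}
$$

For small $\varepsilon$ the result is admissible, with weights $g_k(\varepsilon)$. Let $G_\varepsilon$ consist of $\lceil\varepsilon^{-4}g_k(\varepsilon)\rceil$ copies of the $k$-path, for $k=1,\dots,L$. Then $n=\varepsilon^{-4}+O(1)$, and rounding changes each $P_j$ by $O(\varepsilon^4)$. From now on $H$ and $P_j$ refer to $G_\varepsilon$, while $p$ keeps its value in (6).

**Modal coordinates.** The *synchronous subspace*, on which vertices of equal depth $k$ have equal activity $x_k$, is invariant. As long as $y_k>0$ for $k\ge2$, the dynamics on it are

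$$
\dot x_k=-\ell x_k+ax_{k-1}+h+\mathbf 1_{k=1}[-y_1]_+,\qquad
\tau_I\dot h=-h+\theta-cn\sum_{k=1}^L(P_{k-1}-P_k)x_k, \tag{8}
$$

where $x_0=0$. We analyze (8), and check the condition on $y_k$ in Section 5.5.

Regard (8) as a linear system with input $[-y_1]_+$ and output $y_1^*-y_1$, where $y_1^*>0$ is the value at the fixed point. Solving for the $x_k$ in order of depth gives the transfer function

$$
\frac{(\lambda+1)H_1}{\mu\Delta}-\frac c\mu,\qquad\text{where}\quad
\Delta=H+\frac{1+\tau_I\lambda}{cn},\quad H_1=\frac{1-(\mu-a)H}a .
$$

The eigenvalues are the $L+1$ zeros of $\Delta$. The residue at a simple zero is $r_\lambda=(\lambda+1)H_1/(\mu\Delta')$.

Of these zeros, $L-1$ are simple and lie within $O(\varepsilon^4)$ of the prescribed ones. At the zero $\lambda_j$ near $\mathrm ij\omega$, Lemma 5.4(iii) gives $2r_{\lambda_j}/\omega\to C_0\rho_j$. The other two zeros tend to infinity. There we have

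$$
H=\lambda^{-1}-(\ell-aP_1)\lambda^{-2}+O(\lambda^{-3}),\qquad H_1=(1-P_1)\lambda^{-1}+O(\lambda^{-2}).
$$

These two zeros therefore form a conjugate pair $\lambda_f,\bar\lambda_f$, with

$$
\lambda_f=\mathrm i\sqrt{cn/\tau_I}-\tfrac12\big(1/\tau_I+\ell-aP_1\big)+o(1),\qquad
2r_{\lambda_f}=-q\lambda_f,\quad q=1-P_1+O(\varepsilon^2).
$$

In particular, $|\lambda_f|\asymp\varepsilon^{-2}$ and, by (6), $\operatorname{Re}\lambda_f<-1/(3\tau_I)$. We write $p'=\operatorname{Re}q$, so that $p'\to p$ and $\operatorname{Im}q=O(\varepsilon^2)$.

Let $\mathbf e_\lambda$ be the eigenvector with $h=\mu/(\lambda+1)$ and $x_k=h\sum_{j<k}a^j\mu^{-j-1}$. These vectors have $y_1=1$ and are uniformly bounded. Write the state as the fixed point minus $y_1^*\sum_\lambda z_\lambda\mathbf e_\lambda$. Then (8) becomes

$$
\dot z_\lambda=\lambda z_\lambda+r_\lambda\Big[\sum_{\lambda'}z_{\lambda'}-1\Big]_+ .
$$

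**Rescaling.** Measure time in units of $1/\omega$, and put

$$
2z_{\lambda_m}=(1+\varepsilon^2\beta)e^{\mathrm imt},\qquad 2z_{\lambda_j}=\varepsilon^2V_je^{\mathrm ijt}\ \ (j\in J),\qquad 2z_{\lambda_f}=\varepsilon^2\zeta .
$$

Here $\beta$ is complex. Let $\varepsilon^2\psi$ be the vector of coordinates belonging to the left half-plane zeros of Lemma 5.4(i), with the maximum norm. The rectified term equals $\varepsilon^2\nu$, where

$$
\nu=[u+\operatorname{Re}\zeta]_+,\qquad
u=\operatorname{Re}\Big(\beta e^{\mathrm imt}+\sum_{j\in J}V_je^{\mathrm ijt}\Big)+\mathbf 1\cdot\psi-\frac{1-\cos mt}{\varepsilon^2}.
$$

By (7), the equations are

$$
\begin{aligned}
\dot\beta&=\tfrac\delta{2\pi}+O(\varepsilon^2)+O(\varepsilon^3)\beta+(C_0\rho_m+o(1))e^{-\mathrm imt}\nu,\\
\dot V_j&=-\big(\tfrac\delta{2\pi}+O(\varepsilon^4)\big)V_j+(C_0\rho_j+o(1))e^{-\mathrm ijt}\nu,\\
\dot\psi&=A_\varepsilon\psi+O(1)\nu,\\
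\dot\zeta&=(\lambda_f/\omega)(\zeta-q\nu).
\end{aligned}\tag{9}
$$

All error terms in (9) are constant coefficients. The matrix $A_\varepsilon$ is diagonal and converges to a stable matrix.

**One dip.** Near $t_k$, we use the time $\sigma=m(t-t_k)/\varepsilon$. With primes denoting $\sigma$-derivatives,

$$
\zeta'=\Lambda(\zeta-q\nu),\qquad \Lambda=\frac{\varepsilon\lambda_f}{m\omega}=\mathrm i\Theta+O(\varepsilon),\qquad \Theta:=\operatorname{Im}\Lambda\asymp1/\varepsilon .
$$

This fast E-I oscillation can carry the sources across threshold repeatedly, and the next lemma controls its effect. We write $X=(\beta,V)$ and use hats for solutions of the variational equation.

**Lemma 5.5 (One dip).** *There is a constant $C_*\ge1$, depending only on $\bar p$, for which the following holds for small $\varepsilon$. Consider a solution of (9) on $|\sigma|\le4$. Suppose that at $\sigma=-4$ the pair $(X,\psi)$ lies in a fixed bounded set, $|\Lambda\zeta|\le1$, and $u=U-8+o(1)$ with $U\in[\frac14,2]$. Then, uniformly:*

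*(i) $\nu$ is bounded, $|\Lambda\zeta(4)|\le C_*$, and $\int\nu\,d\sigma=\kappa\phi(U)+o(1)$.*

*(ii) For a variation of initial norm at most $1$, the function $\hat\nu$ is bounded, $\int\hat\nu\,d\sigma=\kappa\phi'(U)\,\hat u(-4)+o(1)$, and*

$$
|\hat\zeta(4)|\le C_*|\hat\zeta(-4)|+O\big(|\hat X(-4)|+|\hat\psi(-4)|\big).
$$

*Proof.* Let $w=\zeta'$, and let $\chi$ be the indicator of $\nu>0$. Since $\zeta=q\nu+w/\Lambda$, we have

$$
(1-p')\nu=[u+\operatorname{Re}(w/\Lambda)]_+ . \tag{10}
$$

Differentiating the equation for $\zeta$ gives, almost everywhere and with $f=u'$,

$$
w'=\Lambda\big(w-q\chi\,(f+\operatorname{Re}w)\big). \tag{11}
$$

The variation $\hat\zeta$ solves the same equation with $f=\hat u$. At $\sigma=-4$ we have $\nu=0$, so $|w|\le1$.

*Step 1: the input is a parabola.* While $|w|\le\varepsilon^{-1/2}$, equations (9) and (10) show that $\nu$ is bounded, that $(X,\psi)$ changes by $O(\varepsilon)$, and that $\nu'=O(\varepsilon^{-1/2})$. Hence

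$$
u=U-\sigma^2/2+o(1),\qquad u'=-\sigma+o(1),\qquad u''=-1+o(1).
$$

If $|w|$ reaches $\varepsilon^{-1/2}$, continue $u$ beyond that time by $u''=-1$, and regard $u$ as a given input to $\zeta$. We will bound $w$ by a constant, so this never happens.

The function $u$ has exactly two zeros, $\sigma_\pm=\pm\sqrt{2U}+o(1)$, and $|u|\ge\frac14\operatorname{dist}(\sigma,\{\sigma_\pm\})$. By (10),

$$
\chi=\mathbf 1_{u>0}\quad\text{whenever}\quad |w|<\tfrac14\Theta\operatorname{dist}(\sigma,\{\sigma_\pm\}). \tag{12}
$$

*Step 2: intervals without switching.* Put $\|f\|=\sup|f|+\int|f'|$, taken over $[-4,4]$, so that $\|u'\|\le13$. On an interval where $\chi$ is constant, any solution of (11) satisfies

$$
\sup|w|\le C_1\big(|w(\text{start})|+\|f\|\big),\qquad C_1=C_1(\bar p)\ge1. \tag{13}
$$

To see this, subtract the instantaneous equilibrium $\chi qf/(1-p')$. The remainder is forced by a bounded multiple of $f'$. Its homogeneous equation differs by $O(\varepsilon)|w|$ from $w'=\mathrm i\Theta(w-\chi p'\operatorname{Re}w)$, which conserves $(1-\chi p')(\operatorname{Re}w)^2+(\operatorname{Im}w)^2$. This proves (13).

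By (12) and (13), we have $\chi=0$ and $|w|\le M_1:=14C_1$ until $\sigma=\sigma_--5M_1/\Theta$.

*Step 3: a crossing.* Put $\varsigma=\Theta(\sigma-\sigma_-)$, $Z=\Theta\zeta$ and $\alpha=u'(\sigma_-)$, so that $\frac12\le|\alpha|\le3$. By (10), the value of $Z$ at $\varsigma=-5M_1$ is bounded in terms of $M_1$ and $\bar p$. On any fixed $\varsigma$-interval starting there, $Z$ and $Z_\varsigma=w$ are within $o(1)$ of the corresponding quantities for the limiting equation

$$
Z_\varsigma=\mathrm i\big(Z-p[\alpha\varsigma+\operatorname{Re}Z]_+\big).
$$

For this equation, $Y=\varsigma+\operatorname{Re}Z/\alpha$ satisfies

$$
Y_{\varsigma\varsigma}+\gamma Y=\varsigma,\qquad |Z_\varsigma|^2=\alpha^2\big((Y_\varsigma-1)^2+Y_{\varsigma\varsigma}^2\big).
$$

Here $\gamma=\gamma_\pm$ for $\pm Y>0$, and $\{\gamma_+,\gamma_-\}=\{1,1-p\}$. Define

$$
\mathcal E=\tfrac12\big(Y_\varsigma-1/\gamma_+\big)^2+\tfrac12\gamma Y^2-\varsigma Y+\frac{\varsigma^2}{2\gamma_+}.
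$$

For $\varsigma\ge1$, we have $\mathcal E\ge\varsigma[-Y]_+$ and

$$
\mathcal E_\varsigma=(1-\gamma_-/\gamma_+)[-Y]_+\le\mathcal E/\varsigma .
$$

Thus $\mathcal E\le\varsigma\,\mathcal E(1)$. On the other hand, $Y\le0$ forces $\mathcal E\ge\varsigma^2/2$. So $Y>0$ once $\varsigma>\max(1,2\mathcal E(1))$. From then on, $\mathcal E=\frac12(Y_\varsigma-1/\gamma_+)^2+Y_{\varsigma\varsigma}^2/(2\gamma_+)$ is constant. Using Gronwall's inequality before that time, we obtain $|Z_\varsigma|\le M_2$ for all $\varsigma\ge-5M_1$, where $M_2$ depends only on $M_1$ and $\bar p$.

Put $M_3=C_1(M_2+14)$, and use the approximation up to $\varsigma=5M_3$. From there, (12) and (13) give $\chi=1$ and $|w|\le M_3$ until $\sigma=\sigma_+-5M_3/\Theta$. Repeat the argument at $\sigma_+$, with $M_3$ in place of $M_1$.

We conclude that $|w|\le C(\bar p)$ on $[-4,4]$, and that $\chi=\mathbf 1_{u>0}$ outside two windows of length at most $C(\bar p)/\Theta$. At $\sigma=4$ we have $w=\Lambda\zeta$. Now (10) and the identity $\int[U-\sigma^2/2]_+\,d\sigma=\frac{4\sqrt2}3U^{3/2}$ prove (i).

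*Step 4: variations.* Apply (13) to $\hat\zeta$ outside the two windows, and Gronwall's inequality inside them. This gives $\sup|\hat\zeta|\le C(\bar p)(|\hat\zeta(-4)|+\|\hat u\|)$. Since $\hat\nu=\chi(\hat u+\operatorname{Re}\hat\zeta)$, the linearization of (9) gives

$$
\|\hat u\|\le O\big(|\hat X(-4)|+|\hat\psi(-4)|\big)+O(\varepsilon)\sup|\hat\zeta| .
$$

Absorbing the last term proves the bounds on $\hat\zeta$ and $\hat\nu$. It follows that $\hat u=\hat u(-4)+O(\varepsilon)$.

Between the windows, $\hat\nu=\hat u+\operatorname{Re}\hat\zeta$. Integrating $\hat\zeta'/\Lambda=\hat\zeta-q\hat\nu$ over this interval yields

$$
(1-p')\int\hat\nu\,d\sigma=\int\hat u\,d\sigma+O(1/\Theta)=2\sqrt{2U}\,\hat u(-4)+o(1).
$$

The windows contribute $O(1/\Theta)$, and $\hat\nu=0$ elsewhere. This proves (ii). ∎

### 5.5 Proof of Theorem 1(ii)

Let $\mathcal F$ be the vector field (3) and $\Psi$ its time-$T$ map. Let $\mathcal K$ be a compact neighborhood of the trajectory segments in Lemma 5.3 on which (4) holds. We start (9) at $t=\pi/m$ with

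$$
\beta\in\mathbb R,\qquad X\in\mathcal K,\qquad |\psi|\le\sqrt\varepsilon,\qquad |\Lambda\zeta|\le1 .
$$

The variables $(X,\psi,\zeta)$ are affine coordinates on the hyperplane $\operatorname{Im}z_{\lambda_m}=0$. This hyperplane is transverse to the flow at these points, because $z_{\lambda_m}\approx-\frac12$ is rotating.

*Step 1: one period.* Follow the solution for time $2\pi$, which takes it past $t_1,\dots,t_m$. We argue inductively along these times. While $X$ has moved by $O(\varepsilon)$ and $\psi,\zeta$ are $o(1)$, condition (4) forces $\nu=0$ outside the intervals $|t-t_k|\le4\varepsilon/m$ with $k\in S$. On each such interval, Lemma 5.5 applies with $U=u_k$ and gives

$$
C_0\int\nu\,dt=\delta\,\phi(u_k)+o(\varepsilon).
$$

Each of these intervals is followed by a time of at least $\pi/(2m)$ with $\nu=0$. By (6), this multiplies $|\zeta|$ and $|\hat\zeta|$ by less than $1/(4C_*)$. Hence the hypotheses of Lemma 5.5 hold at the next dip, and the induction continues.

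*Step 2: only the sources switch.* By Step 1 and the boundedness of the eigenvectors, $(x,h)/y_1^*$ stays within $o(1)$ of a fixed sinusoidal motion with $y_1=1-\cos mt\ge0$. In the original time units, this motion satisfies $\dot x_k=-\ell x_k+ax_{k-1}+h$ for all $k$.

Since $\dot x_1=-x_1+y_1$, periodicity gives $x_1>0$. The differences $d_k=x_{k+1}-x_k$, with $d_0=x_1$, satisfy $\dot d_k=-\ell d_k+ad_{k-1}$ for $k\ge1$. They are periodic, and so they are positive by induction. Hence $y_{k+1}-y_k=cd_k+ad_{k-1}>0$.

For small $\varepsilon$, our solutions therefore have $x_k>0$ for all $k$, and $y_k>0$ for $k\ge2$. Also $x_I>0$, because $h=O(y_1^*)=O(1/n)$. Thus they are trajectories of (1) in the positive orthant, and Lemma 5.1 applies.

*Step 3: the return map.* After time $2\pi$, we have $\operatorname{Im}\beta=O(\varepsilon)$ in $C^1$ as a function of the initial point. The time correction needed to reach the hyperplane is therefore $O(\varepsilon^3)$ in $C^1$, and $\nu=0$ during it. Up to $O(\varepsilon^3)$ in $C^1$, this correction replaces $\beta$ by $\operatorname{Re}\beta$ and leaves $V$ and $\psi$ unchanged. It multiplies $\zeta$ by $1+O(\varepsilon)$.

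Integrating (9) and using Lemma 5.5, we obtain a return map $\Pi:(X,\psi,\zeta)\mapsto(X^+,\psi^+,\zeta^+)$ with

$$
X^+=X+\delta\mathcal F(X)+o(\varepsilon),\qquad |\psi^+|\le\vartheta|\psi|+O(\varepsilon),\qquad |\Lambda\zeta^+|\le\tfrac12, \tag{14}
$$

where $\vartheta<1$ is fixed. For a variation of norm at most $1$, we likewise obtain

$$
\begin{aligned}
\hat X^+&=\big(I+\delta D\mathcal F(X)\big)\hat X+O(\varepsilon)|\hat\psi|+o(\varepsilon),\\
|\hat\psi^+|&\le\vartheta|\hat\psi|+O(\varepsilon),\\
|\hat\zeta^+|&\le\tfrac12|\hat\zeta|+O\big(|\hat X|+|\hat\psi|\big).
\end{aligned}\tag{15}
$$

*Step 4: iteration.* Start with $X_0\in B\times Q$, and apply $\Pi$ a total of $N=\lceil T/\delta\rceil$ times. By (14), the balls for $\psi$ and $\zeta$ are mapped into their interiors. The first equation of (14) is Euler's method for (3) with local error $o(\delta)$. Hence the iterates stay in $\mathcal K$, and $X_N=\Psi(X_0)+o(1)$.

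For a large fixed $C_2$, the norm $\max(|\hat X|,|\hat\psi|,|\hat\zeta|/C_2)$ grows by a factor at most $1+O(\varepsilon)$ per step. So bounded initial variations stay bounded for all $N$ steps. The second line of (15) then gives $|\hat\psi_i|=O(\vartheta^i+\varepsilon)$, and its total contribution to the first line is $O(\varepsilon)$. By the discrete Gronwall inequality, $\hat X_i$ stays within $o(1)$ of the corresponding variation of (3). Together with the third line, this gives

$$
\hat X_N=D\Psi(X_0)\hat X_0+o(1),\qquad \hat\psi_N=o(1),\qquad |\hat\zeta_N|\le C_3|\hat X_0|+o(1),
$$

with $C_3$ independent of $\varepsilon$. Multiply the norm of $\zeta$ by $\eta/(2C_3)$. Since $\Psi$ $\eta$-realizes $\Phi$, so does $\Pi^N$ for all small $\varepsilon$. Its return times, in the original units, are $(1+o(1))\,2\pi N/\omega$.

*Step 5: the full network.* For an arbitrary state, let $D_k$ be the largest difference between two activities of depth $k$, and put $D_0=0$. The ReLU is $1$-Lipschitz, so (1) gives $\dot D_k\le-\ell D_k+aD_{k-1}$ almost everywhere. Hence $\max_k(\ell/2a)^kD_k$ decays at rate at least $\ell/2$. This quantity is a norm on the quotient by the synchronous subspace.

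Extend the section along any complement of that subspace. By Lemma 5.1, $\Pi^N$ extends to a $C^1$ return map of the full network. Its normal derivative has norm less than $\eta$ for small $\varepsilon$, because the return time tends to infinity. By Lemma 5.2(a), the E-I TLN on $G_\varepsilon$ $\eta$-realizes $\Phi$. ∎
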